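# Learning an RBF Gaussian Process Through an Unknown Link: Sharp Fixed-Domain Rates and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes (GPs) are often observed through a nonlinear link, as with transformed responses, binary outcomes, and counts. Under the radial basis function (RBF) kernel, a sample path on a bounded domain is a single smooth surface, and it is not apparent that the data can separate the link from the shape of that surface. We show that they can when the input dimension is $p\ge2$. Let $b_n=\log n/\log\log n$. With an unknown increasing $C^2$ link, we estimate the local standard deviation and the lengthscale at the rates $b_n^{-p/2}$ and $b_n^{-(p+2)/2}$, which are minimax even for a linear link. The latent field and the link, up to an affine normalization, can be estimated much faster. For smooth links, Gaussian noise, and regular designs, their minimax rate is $3^{-(1/2+o(1))b_n}$. When $p=1$, no estimator of the lengthscale is consistent, even from a noiseless path. The upper bounds rest on a quantitative form of the Hartogs extension phenomenon.

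## 1. Introduction

In many applications a GP describes a latent quantity, and the mean response is an increasing function of it. Trans-Gaussian kriging, warped GPs, GP classification, and spatial count models all have this form. The function, called the link, is usually fixed in advance or taken from a small family. Inference about the kernel is then conditional on that choice.

For the RBF kernel with a linear link, Qaqish, Banerjee and Li (2026) recently determined how well the parameters can be learned from $n$ noisy observations in a bounded subset of $\mathbb R^p$. The spatial variance and lengthscale have minimax rates $b_n^{-p/2}$ and $b_n^{-(p+2)/2}$, and maximum likelihood attains them. Their proof locates the information in the Taylor coefficients of the field of degree up to order $b_n$.

These coefficients are extremely sensitive to the link. If a field $F$ is replaced by $F+\eta F^2$, its whitened coefficient of degree $k$ changes by about $\eta3^{k/2}$. A distortion smaller than every power of $1/\log n$ can therefore overwhelm the coefficients that carry the information. This raises a question: *what can be learned about an RBF field when the scale on which it is measured is unknown?*

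We answer the question in every dimension. For $p\ge2$, the local standard deviation, the lengthscale, and the normalized latent field have minimax rates

$$b_n^{-p/2},\qquad b_n^{-(p+2)/2},\qquad 3^{-(1/2+o(1))b_n}.$$

The first two rates are unaffected by the infinite-dimensional nuisance parameter. The third, which also applies to the link, is faster than every power of $1/\log n$ and slower than every power of $1/n$. For $p=1$, consistent estimation of the lengthscale becomes impossible.

Our estimator uses the contours of the regression surface, which do not depend on the link. Among entire functions with approximately these contours, it selects one of slowest growth. The main technical result is a rigidity property of RBF paths in several complex variables, which forces this function to be close to the latent field.

Section 2 gives the model and reviews earlier work. Section 3 states the results and outlines the proofs, and Section 4 discusses limitations. The appendices contain the proofs.

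## 2. Background and related work

### 2.1. Background

Let $F$ be a centered GP with covariance $\exp\{-|x-x'|^2/(2l^2)\}$. At deterministic locations in a bounded set $\mathcal X\subset\mathbb R^p$, we observe

$$Y_{n,i}=u(x_{n,i})+\varepsilon_{n,i},\qquad u=g\circ F,\qquad i=1,\dots,n. \tag{2.1}$$

Both $g$ and $l$ are unknown. Given $F$, the errors are independent and centered, with variances at most $v(F(x_{n,i}))$ for a fixed locally bounded function $v$. This covers Gaussian errors, as well as Bernoulli or Poisson responses with mean $u(x_{n,i})$.

For $l=1$, the field has the entire version

$$F(z)=\mathcal E(z)^{-1}\sum_{\alpha\in\mathbb N_0^p}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad \mathcal E(z)=e^{z\cdot z/2},\qquad z\in\mathbb C^p, \tag{2.2}$$

where $z\cdot z'=\sum_jz_jz'_j$ and the $\xi_\alpha$ are independent $N(0,1)$ variables. It satisfies

$$\mathbb E F(z)F(z')=e^{-(z-z')\cdot(z-z')/2},\qquad \overline{F(z)}=F(\bar z). \tag{2.3}$$

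Other lengthscales are obtained by rescaling $z$.

### 2.2. Related work on RBF inference and transformed fields

The closest work is Qaqish, Banerjee and Li (2026), which treats (2.1) with $g(w)=\sigma w$ and Gaussian errors. From it we take the coverage assumption, the idea of studying (2.2) through degree $b_n$, and the lower bounds for $\sigma$ and $l$. Its coefficient estimator is linear in the data and cannot undo a nonlinear link. Pramanick and Karvonen (2026) bound RBF lengthscale estimators from below when the data come from a fixed univariate function. Karvonen and Oates (2026) show how analyticity makes RBF uncertainty quantification brittle.

Models with a link include those of De Oliveira, Kedem and Short (1997), Diggle, Tawn and Moyeed (1998), and Snelson, Rasmussen and Ghahramani (2004). Lázaro-Gredilla (2012) gives the link a nonparametric prior. Bachoc et al. (2020) prove limit theorems for covariance estimation under an unknown transformation. Their domain increases with $n$, and their target is the covariance of the transformed process.

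On a fixed domain, Anderes and Chatterjee (2009) recover an unknown deformation of the *inputs* of a planar field, using quadratic variations and Bergman projections. Quadratic variations exploit the roughness of a path. For an RBF path, they converge to functions of the realized derivatives and do not isolate a distortion. We know of no earlier fixed-domain consistency result for an analytic field with a nonparametric link.

## 3. Theory

### 3.1. Problem setup, assumptions, and notation

**Assumption 1 (Lengthscale and link).** The lengthscale lies in $[l_-,l_+]$, where $0<l_-<l_+<\infty$. For an integer $D\ge2$, the link lies in a class $\mathcal G\subset C^D(\mathbb R)$ of functions with $g'>0$ such that, for every $M$,

$$\sup_{g\in\mathcal G}\ \sup_{|w|\le M}\Big\{\frac1{g'(w)}+\sum_{j=0}^D|g^{(j)}(w)|\Big\}<\infty.$$

We call $\mathcal G$ *smooth* if this holds for every $D$.

**Assumption 2 (Polynomial coverage).** There are a closed cube $Q\subset\mathcal X$ with nonempty interior and constants $C_h,\kappa>0$ such that, for large $n$, each point of $Q$ is within $C_hn^{-\kappa}$ of an observation location.

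We place the origin at the center of $Q$. Necessarily $\kappa\le1/p$. Grids have $\kappa=1/p$. Independent sampling from a density bounded below on $Q$ allows every $\kappa<1/p$ almost surely (Qaqish, Banerjee and Li, 2026, Appendix A), so our results also hold conditionally on such designs. Put

$$\gamma_*=\frac{\kappa p}{2}\cdot\frac{D-1}{D+p}<\frac12.$$

For a smooth class and either type of design, $\gamma_*$ can be taken arbitrarily close to $1/2$.

The amplitude of $F$ is learned only at a logarithmic rate, even under a linear link. We therefore separate amplitude from shape by defining

$$\sigma=g'(F(0)),\qquad F^\star=u(0)+\sigma\{F-F(0)\}.$$

The *linearized field* $F^\star$ is what would be recorded if $g$ were replaced by its tangent at $F(0)$. We call $\sigma$ the *local standard deviation*. For a linear link, $F^\star=u$ and $\sigma^2$ is the usual spatial variance.

We write $z=x+iy$, $B_r=\{z\in\mathbb C^p:|z|\le r\}$, and $\|f\|_r=\sup_{B_r}|f|$. For $a,b\in\mathbb C^p$, let $a\wedge b=(a_jb_k-a_kb_j)_{j<k}$. Since $\nabla u=g'(F)\nabla F$, we have $\nabla F^\star\wedge\nabla u=0$ for every link.

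### 3.2. The estimators and their rates

Let $\hat u$ be the piecewise polynomial regression estimator of Lemma A.1, and fix $0<\gamma<\gamma_*$. Consider entire functions $G$, real on $\mathbb R^p$, such that

$$|G(0)-\hat u(0)|+|\nabla G(0)-\nabla\hat u(0)|\le n^{-\gamma},\qquad \sup_Q|\nabla G\wedge\nabla\hat u|\le n^{-\gamma}, \tag{3.1}$$

$$|G(z)|\le b_n(1+|z|)e^{\mu|y|^2}\quad\text{for all }z\in\mathbb C^p. \tag{3.2}$$

Let $\hat F$ be a solution with the smallest $\mu\in[0,l_-^{-2}]$, or zero if there is none. For each $\mu$, the constraints are convex. By Montel's theorem, the pairs $(\mu,G)$ satisfying (3.2) form a compact metric space. Since (3.1) is jointly closed in $G$ and the data, the minimum is attained and can be selected measurably.

Next, put $\rho^2=\gamma l_-^2b_n/6$ and

$$\mathcal Z_n=\{z\in\mathbb Z^p+i\mathbb Z^p:\ |z|\le\rho,\ |y|\ge\rho/2\}.$$

Regress $\log|\hat F(z)|$ on $(1,|y|^2)$ over $\mathcal Z_n$ by least squares. With coefficients $(\hat\beta_0,\hat\beta_1)$ and Euler's constant $c_{\rm E}$, set

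$$\hat\sigma=\exp(\hat\beta_0+c_{\rm E}/2),\qquad \hat l=\hat\beta_1^{-1/2}.$$

Arbitrary values may be used when these expressions are undefined.

**Theorem 3.1 (Estimation under an unknown link).** *Let $p\ge2$, and let Assumptions 1 and 2 hold. The following statements hold uniformly over $g\in\mathcal G$ and $l\in[l_-,l_+]$.*

(i) **Latent field.** *For every $\gamma_0<\gamma$, with probability tending to one,*

$$|\hat F(z)-F^\star(z)|\le3^{-\gamma_0b_n}e^{3|z|^2/l^2}\quad\text{for all }z\in\mathbb C^p.$$

*In particular, $\sup_{\mathcal X}|\hat F-F^\star|=O_{\mathbb P}(3^{-\gamma_0b_n})$.*

(ii) **Kernel parameters.**

$$\hat\sigma/\sigma-1=O_{\mathbb P}(b_n^{-p/2}),\qquad \hat l-l=O_{\mathbb P}(b_n^{-(p+2)/2}).$$

### 3.3. Minimax optimality and the case $p=1$

In this subsection the errors are independent $N(0,t)$ variables, independent of $F$, with $t>0$ fixed. Choose a smooth compactly supported function $\omega$ with $\omega(w)=w^2$ on $[-1,1]$, and put $g_\eta(w)=w+\omega(\sqrt\eta\,w)$. Let $\mathcal G_0$ consist of the links $w\mapsto\sigma w$ with $\sigma\in[1/2,2]$ and the links $g_\eta$ with $\eta\in[0,\eta_0]$. For small $\eta_0>0$, this is a smooth class.

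For linear links, Theorem 3.3 of Qaqish, Banerjee and Li (2026) shows that any estimators of $\sigma^2$ and $l$ have worst-case errors at least $cb_n^{-p/2}$ and $cb_n^{-(p+2)/2}$, respectively, with probability bounded away from zero. Hence Theorem 3.1(ii) is rate optimal whenever $\mathcal G\supset\mathcal G_0$. The next theorem gives the matching bound for the field.

**Theorem 3.2 (Optimality of the exponent).** *Fix $p\ge1$, $l>0$, $x\in\mathbb R^p\setminus\{0\}$, and $\gamma_1>1/2$. For every sequence of designs in $\mathcal X$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{g\in\mathcal G_0}\mathbb P\big\{|\tilde F(x)-F^\star(x)|\ge3^{-\gamma_1b_n}\big\}\ge\frac12,$$

*where the infimum is over all estimators.*

Suppose that $p\ge2$, that $\mathcal G\supset\mathcal G_0$ is smooth, and that Assumption 2 holds for every $\kappa<1/p$. Then the rate $3^{-\gamma b_n}$ is attainable for every $\gamma<1/2$ and for no $\gamma>1/2$. In this sense the minimax rate is

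$$3^{-(1/2+o(1))b_n}=n^{-(\log3+o(1))/(2\log\log n)}.$$

Its exponent does not depend on the dimension, the lengthscale, the noise level, or the size of the domain.

The restriction to $p\ge2$ cannot be removed.

**Theorem 3.3 (Impossibility in dimension one).** *Let $p=1$. There is a smooth class $\mathcal G_1$ such that, for any $l_0\ne l_1$, no estimator of $l$ is consistent at every $(g,l)\in\mathcal G_1\times\{l_0,l_1\}$. This remains true if $u$ is observed on all of $\mathcal X$ without noise.*

### 3.4. A corollary for the link

The function $\chi(w)=u(0)+\sigma\{g^{-1}(w)-F(0)\}$ is the normalized inverse link, so that $F^\star=\chi\circ u$.

**Corollary 3.4 (Estimation of the link).** *Under the conditions of Theorem 3.1, there is an estimator with $\sup_{u(Q)}|\hat\chi-\chi|=O_{\mathbb P}(3^{-\gamma_0b_n})$ for every $\gamma_0<\gamma$. If the errors are as in Section 3.3 and $\mathcal G\supset\mathcal G_0$, no estimator achieves this uniformly with an exponent $\gamma_0>1/2$.*

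### 3.5. Proof outline and key ideas

**Dividing by the gradient.** Take $l=1$, and suppose first that $\nabla G\wedge\nabla F=0$ exactly. Then $\nabla G=h_1\nabla F$, with $h_1$ holomorphic away from the critical points of $F$. When $p\ge2$, Hartogs' theorem removes isolated singularities. This is a case of the division lemma of de Rham (1954) and Saito (1976). The function $h_1$ again has the contours of $F$, so the division can be repeated. Each step reduces the growth by a factor of the size of $F$, which forces $G$ to be a polynomial in $F$. When $p=1$, the contour condition is empty and $G'/F'$ may have poles.

**Making the division stable.** The data give the contour condition with error $n^{-\gamma}$ on a real cube. With $m\approx2\gamma b_n$, it remains accurate on a complex ball of radius proportional to $\sqrt m$. We divide on spheres that avoid the critical points and project the quotient onto holomorphic functions. A bounded number of divisions shows that $G$ is close to a polynomial in $F$ through Taylor degree $(1-\delta)m$.

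**The constant 3.** Multiplication by $\mathcal E$ whitens the coefficients of $F$. The corresponding coefficients of $F^j$ have size $(2j-1)^{k/2}$ at degree $k$. The growth constraint on $G$ therefore limits the coefficient of $F^j$ to about $(2j-1)^{-m/2}$, and the weakest limit occurs at $j=2$. Conversely, a slightly smaller multiple of $F^2$ can be absorbed into the law of the visible coefficients.

**Reading off the parameters.** By (2.3), $\log|\sigma F(z)|$ equals $\log\sigma+|y|^2/l^2$ plus a noise term with short-range dependence. The set $\mathcal Z_n$ supplies order $b_n^p$ such values, with $|y|^2$ of order $b_n$. This gives the two logarithmic rates.

## 4. Discussion and future work

In dimension at least two, the contours of one RBF path on an arbitrarily small cube reveal its lengthscale at the same rate as its values do. The link can consequently be learned from the data, including binary and count data.

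Several questions remain. We have not derived a limit law or an efficiency bound for $(\hat\sigma,\hat l)$. For links of finite smoothness, the rates for $\sigma$ and $l$ are optimal, but our upper and lower exponents for the field do not match. Theorem 3.3 uses monotone paths, which have positive probability, and it leaves open what can be learned from a univariate path with a turning point.

Finally, the results are asymptotic and rely on exact analyticity. Our estimator is an infinite-dimensional program, and we make no claim about its performance at practical sample sizes. It would be useful to know whether a penalized likelihood or a Bayesian warped GP attains the same rates.

## Appendices: Overview

Appendix A states the lemmas, Appendix B deduces the main results, and Appendix C proves the lemmas.

## Appendix A. Lemmas

**Lemma A.1 (Pilot estimator).** *Under Assumptions 1 and 2, there is a piecewise polynomial $\hat u$, linear in the data, such that*

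$$\sup_Q\{|\hat u-u|+|\nabla\hat u-\nabla u|\}=O_{\mathbb P}(n^{-\gamma_*})$$

*uniformly in $g$ and $l$. Gradients are taken piece by piece.*

In the rest of this appendix, $l=1$ and $F_c=F-F(0)$. For entire $f$, let $[\mathcal Ef]_k$ be the homogeneous part of $\mathcal Ef$ of degree $k$, and define

$$N_k(f)=\sqrt{k!}\,\big\|[\mathcal Ef]_k\big\|_1,\qquad a_k(f)=\sqrt{k!}\,[\mathcal Ef]_k(1,0,\dots,0).$$

Cauchy's inequality gives

$$|a_k(f)|\le N_k(f)\le\sqrt{k!}\,r^{-k}\|\mathcal Ef\|_r. \tag{A.1}$$

Note that $|\mathcal E(z)|e^{|y|^2}=e^{|z|^2/2}$. For $j\ge1$, taking $r^2=k/(2j-1)$ and using Stirling's formula shows that

$$|f(z)|\le A(1+|z|)^je^{j|y|^2}\ \text{ on }\mathbb C^p\quad\Longrightarrow\quad N_k(f)\le C_jA(k+1)^j(2j-1)^{k/2}. \tag{A.2}$$

**Lemma A.2 (Typical paths).** *Almost surely, the following hold.*

(a) *$\nabla F(0)\ne0$, and $|F(z)|\le A(1+|z|)e^{|y|^2}$ on $\mathbb C^p$ for some $A<\infty$.*

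(b) *For all large integers $r$, $|\mathcal E\nabla F|\ge e^{r^2/2-r}$ on $\partial B_r$.*

(c) *For each $j\ge2$, $|a_k(F_c^j)|=(2j-1)^{k/2}e^{o(k)}$ as $k\to\infty$.*

The remaining lemmas are deterministic.

**Lemma A.3 (Stable division).** *Let $p\ge2$ and $r\ge2$. Let $U,V$ be holomorphic maps from a neighborhood of $B_{r+1}$ to $\mathbb C^p$, with $|V|\ge a>0$ on $\partial B_r$ and $\|V\|_{r+1}\le Ka$. There is a function $h$, holomorphic in the interior of $B_r$, such that*

$$\|h\|_{r-1}\le r^{p/2}\frac{\|U\|_r}{a},\qquad \|U-hV\|_{r-1}\le C_pr^{p/2+1}K^2\frac{\|U\wedge V\|_r}{a}.$$

For the next two lemmas, let $p\ge2$, fix a path $F$ with the properties in Lemma A.2, and fix a cube $Q_0\subset\mathbb R^p$ centered at zero. Call an entire function $G$ *$m$-admissible* if

$$|G(z)|\le m^2(1+|z|)e^{|y|^2}\ \text{ on }\mathbb C^p,\qquad \sup_{Q_0}|\nabla G\wedge\nabla F|\le m^{-m/2},$$

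$$|G(0)-F(0)|+|\nabla G(0)-\nabla F(0)|\le m^{-m/2}.$$

**Lemma A.4 (Polynomial relation).** *For every $\delta\in(0,1)$, there is $J\ge3$ with the following property. For all large $m$, every $m$-admissible $G$ can be written as $G=\psi(F)+R$, where $\psi$ is a polynomial of degree less than $J$ and $N_k(R)\le e^{-m}$ for $k\le(1-\delta)m$.*

**Lemma A.5 (Rigidity).** *For every $\delta\in(0,1/4)$ and all large $m$, every $m$-admissible $G$ satisfies*

$$|G(z)-F(z)|\le3^{-(1-3\delta)m/2}e^{3|z|^2}\quad\text{on }\mathbb C^p.$$

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 3.1

**Part (i).** Write $F(z)=F^\circ(z/l)$, where $F^\circ$ has lengthscale one. In this part, constants and thresholds may depend on $F^\circ$. By Assumption 1, they can be chosen independently of $(g,l)$. In particular, $|u(0)|$ is bounded, and $g'(F)$ is bounded above and away from zero on $Q$.

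Fix $\gamma'\in(\gamma,\gamma_*)$. With probability tending to one, the error in Lemma A.1 is at most $n^{-\gamma'}$. We work on this event and take $n$ large.

The field $F^\star$ has the same value and gradient as $u$ at zero, and $\nabla F^\star\wedge\nabla u=0$. It therefore satisfies (3.1). By Lemma A.2(a), it satisfies (3.2) with $\mu=l^{-2}$. By minimality, so does $\hat F$. Cauchy's inequality then gives $\sup_Q|\nabla\hat F|\le Cb_n$, and (3.1) gives

$$\sup_Q|\nabla\hat F\wedge\nabla F|\le Cn^{-\gamma}.$$

Set $m=\lfloor2\gamma b_n\rfloor$, $Q_0=Q/l_+$, and

$$G(z)=F^\circ(0)+\{\hat F(lz)-u(0)\}/\sigma.$$

Since $m\le b_n$,

$$\tfrac m2\log m\le\gamma b_n\log b_n=\gamma\log n-\gamma b_n\log\log\log n.$$

Hence $n^{-\gamma}=o(m^{-m/2})$, and $G$ is $m$-admissible for $F^\circ$. As $(\hat F-F^\star)(z)=\sigma(G-F^\circ)(z/l)$, Lemma A.5 with $(1-3\delta)\gamma>\gamma_0$ proves (i).

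**Part (ii).** Put $X_z=F(z)e^{-|y|^2/l^2}$. By (2.3),

$$|\mathbb EX_z\overline{X_{z'}}|=e^{-|z-z'|^2/(2l^2)},\qquad |\mathbb EX_zX_{z'}|=e^{-|z-\bar z'|^2/(2l^2)}.$$

The real and imaginary parts of $X_z$ are independent, with variances $(1\pm e^{-2|y|^2/l^2})/2$. Comparison with a standard complex normal variable shows that, uniformly on $\mathcal Z_n$, $\log|X_z|$ has bounded variance and mean $-c_{\rm E}/2+O(e^{-c\rho^2})$. A union bound gives $\min_{\mathcal Z_n}|X_z|\ge e^{-\rho}$ with probability tending to one.

Part (i), with $\gamma_0=\gamma/2$, gives $|\hat F-F^\star|\le(e/3)^{\gamma b_n/2}\le1$ on $B_\rho$. Thus $\hat F-\sigma F=O_{\mathbb P}(1)$ uniformly there, while $|F|\ge e^{\rho^2/(4l_+^2)-\rho}$ on $\mathcal Z_n$. Uniformly on $\mathcal Z_n$, it follows that

$$\log|\hat F(z)|=\log\sigma-\frac{c_{\rm E}}2+\frac{|y|^2}{l^2}+\nu_z+O_{\mathbb P}(e^{-c\rho^2}),\qquad \nu_z=\log|X_z|-\mathbb E\log|X_z|.$$

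We now use the weak dependence of the log modulus, familiar from work on Gaussian analytic functions (Sodin and Tsirelson, 2004). For two jointly Gaussian vectors, the maximal correlation between square-integrable functions equals that between linear functions (Kolmogorov and Rozanov, 1960). Therefore

$$|\operatorname{Cov}(\nu_z,\nu_{z'})|\le C\big\{e^{-|z-z'|^2/(2l^2)}+e^{-|z-\bar z'|^2/(2l^2)}\big\}.$$

The covariance matrix of $\nu$ has bounded absolute row sums, and hence bounded operator norm.

By Riemann sums, the Gram matrix of the regressors $(1,|y|^2/\rho^2)$, divided by $\rho^{2p}$, has a positive definite limit. Both rescaled regression coefficients thus have error $O_{\mathbb P}(\rho^{-p})$. That is,

$$\hat\beta_0=\log\sigma-c_{\rm E}/2+O_{\mathbb P}(\rho^{-p}),\qquad \hat\beta_1=l^{-2}+O_{\mathbb P}(\rho^{-p-2}).$$

Since $\rho^2\asymp b_n$, part (ii) follows. ∎

### B.2. Proof of Theorem 3.2

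Rescale so that $l=1$, and write $\gamma_1=1/2+2\delta$. Put

$$\eta=3^{-(1/2+\delta)b_n},\qquad m=\lceil(1+\delta)b_n\rceil,\qquad q=\binom{m+p}{p}.$$

We compare the links $g_0$ and $g_\eta$.

**Transporting the visible coefficients.** For entire $f$, let $\xi(f)=(\sqrt{\alpha!}\,[z^\alpha](\mathcal Ef))_{|\alpha|\le m}$, where $[z^\alpha]$ extracts a Taylor coefficient. For $\xi\in\mathbb R^q$, let $f_\xi$ be the sum (2.2) truncated at degree $m$. Define the bilinear map $\mathcal B(\xi,\xi')=\xi(f_\xi f_{\xi'})$ and the map $\mathcal T\xi=\xi+\eta\mathcal B(\xi,\xi)$. Taylor coefficients of a product through degree $m$ depend only on those of its factors through degree $m$, so

$$\xi(F+\eta F^2)=\mathcal T\xi(F).$$

By the Cauchy–Schwarz inequality, $|f_\xi(z)|\le|\xi|e^{|y|^2}$. Thus $|\mathcal Ef_\xi f_{\xi'}|\le|\xi||\xi'|e^{3|z|^2/2}$. Cauchy's inequality on the polydisc with radii $(\alpha_j/3)^{1/2}$, followed by Stirling's formula, gives

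$$|\mathcal B(\xi,\xi')|\le Cq^{1/2}m^{p/4}3^{m/2}|\xi||\xi'|.$$

Since $\eta3^{m/2}\le2\cdot3^{-\delta b_n/2}$, both $|\mathcal T\xi-\xi|$ and $\|\nabla\mathcal T-I\|_{\rm op}$ are $O(e^{-cm})$ on the ball $\{|\xi|\le q\}$. Consequently $\mathcal T$ is injective on this ball. The standard normal density $\varphi$ satisfies

$$\varphi(\mathcal T\xi)\det\nabla\mathcal T(\xi)=\{1+o(1)\}\varphi(\xi)$$

uniformly there, and the ball has probability tending to one. A change of variables shows that the laws of $\mathcal T\xi(F)$ and $\xi(F)$ are at total variation distance $o(1)$.

**Coupling the data.** We can therefore couple two copies $F_0,F_1$ of $F$ so that $\xi(F_0)=\mathcal T\xi(F_1)$ with probability tending to one. On this event,

$$\Delta=F_0-F_1-\eta F_1^2$$

vanishes through degree $m$ at zero. Lemma A.2(a) gives $\|\Delta\|_{\sqrt m}\le e^{3m}$ with probability tending to one. By the Schwarz lemma, on any fixed bounded set,

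$$|\Delta|\le C^mm^{-m/2}=n^{-(1+\delta)/2+o(1)}.$$

Also, $g_\eta(F_1)=F_1+\eta F_1^2$ on that set with probability tending to one. The mean vectors of the data under $(g_0,F_0)$ and $(g_\eta,F_1)$ thus differ by $o_{\mathbb P}(1)$ in Euclidean norm. Conditionally on the fields, we can couple the Gaussian errors so that the two data sets coincide with probability tending to one.

**Separating the targets.** With probability tending to one,

$$F_0^\star(x)-F_1^\star(x)=\eta\{F_1(x)-F_1(0)\}^2+\Delta(x).$$

The increment $F_1(x)-F_1(0)$ is a nondegenerate normal variable. Since $\Delta(x)=o(\eta)$ and $3^{-\gamma_1b_n}=o(\eta)$, the targets differ by more than $2\cdot3^{-\gamma_1b_n}$ with probability tending to one. The two error probabilities of any estimator therefore sum to at least $1-o(1)$. ∎

### B.3. Proof of Theorem 3.3

We construct a random link whose law changes little under composition with a monotone path. The construction is a power-series analogue of the quasi-invariant measures on diffeomorphism groups of Shavgulidze (1978). After rescaling, assume that $\mathcal X\subset[-1,1]$.

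**A prior on links.** Let $\zeta_{-1},\zeta_0,\zeta_1,\dots$ be independent, each with density $\cos^2(\pi s/2)$ on $[-1,1]$. For $|w|<1$, define

$$\phi_\zeta(w)=\zeta_{-1}+40\int_0^w\exp\Big\{\sum_{k\ge0}\frac{\zeta_ks^k}{(k+1)^2}\Big\}\,ds.$$

We have $\phi_\zeta'>5$ on $(-1,1)$, so $\phi_\zeta^{-1}$ maps $[-3,3]$ into $[-4/5,4/5]$. Each of its derivatives is bounded on $[-3,3]$ uniformly in $\zeta$, and its first derivative is bounded away from zero. Using a fixed smooth cutoff, interpolate between this derivative on $[-2,2]$ and the constant one outside $[-3,3]$. Integration gives links $g_\zeta$ that equal $\phi_\zeta^{-1}$ on $[-2,2]$ and form a smooth class $\mathcal G_1$.

For power series, put $\|\sum_kc_kw^k\|_{(j)}=\sup_k(k+1)^j|c_k|$. For $j=2,3$, splitting a convolution at $k/2$ gives $\|ff'\|_{(j)}\le C_0\|f\|_{(j)}\|f'\|_{(j)}$ for any two series $f,f'$. Applying this with $j=2$ to the exponential series and then integrating shows that

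$$L=2C_0\sup_\zeta\|\phi_\zeta\|_{(3)}<\infty.$$

In particular, $|\phi_\zeta|\le L$ on the unit disc.

**Paths close to the identity.** Fix a small $\epsilon>0$. If $F$ is close enough to the identity on the disc of radius $L+2$, then $F([-1,1])\subset[-2,2]$, and $F$ has a holomorphic inverse $\Psi$ on $\{|w|\le L\}$ with

$$|\Psi(w)-w|\le\epsilon,\qquad |\log\Psi'(w)|\le\epsilon.$$

Let $\Omega$ be this event of closeness to the identity. It has positive probability for every $l$. Indeed, a finite part of the series (2.2), rescaled by $l$, can approximate the identity. Its coefficients have a positive density, and the independent tail tends to zero uniformly on the disc.

Fix $F\in\Omega$. On $[-1,1]$, the path $u=g_\zeta\circ F$ is the inverse of $\Psi\circ\phi_\zeta$. By the chain rule, $\Psi\circ\phi_\zeta=\phi_{\tilde\zeta}$, where

$$\tilde\zeta_{-1}=\Psi(\zeta_{-1}),\qquad \tilde\zeta_k=\zeta_k+s_k,\qquad s_k=(k+1)^2[w^k]\log\Psi'(\phi_\zeta(w)).$$

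Thus $u|_{[-1,1]}$ is a function of $\tilde\zeta$ alone. Expanding $\log\Psi'$ in its Taylor series gives

$$\|\log\Psi'(\phi_\zeta)\|_{(3)}\le\epsilon\sum_{j\ge0}2^{-j}=2\epsilon,$$

so $|s_k|\le2\epsilon/(k+1)$.

The shift $s_k$ depends only on $\zeta_{-1},\dots,\zeta_{k-1}$, which can be recovered from $\tilde\zeta_{-1},\dots,\tilde\zeta_{k-1}$. The conditional law of $\tilde\zeta_k$ given its predecessors is therefore a translate of the law of $\zeta_k$. The square root of the density is Lipschitz and compactly supported, so the Hellinger affinity of these two laws is at least $1-C\epsilon^2/(k+1)^2$. The affinity for the coordinate $-1$ tends to one as $\epsilon\to0$, uniformly in $F\in\Omega$.

Integrating one coordinate at a time, we bound the affinity of every finite-dimensional marginal below by the product of these quantities. This product tends to one as $\epsilon\to0$. Choose $\epsilon$ so that the laws of $\tilde\zeta$ and $\zeta$ are within total variation $1/4$ for every $F\in\Omega$.

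**Conclusion.** Draw the link from the prior, independently of $F$. Conditionally on $\Omega$, the laws of $u|_{\mathcal X}$ under $l_0$ and $l_1$ are within total variation $1/2$. The same holds for the noisy data. Any test between $l_0$ and $l_1$ thus has conditional error probabilities summing to at least $1/2$. A consistent estimator would make both tend to zero, by dominated convergence over the prior and positivity of $\mathbb P(\Omega)$. This is a contradiction. ∎

### B.4. Proof of Corollary 3.4

For each $w$, let $\hat x$ minimize $|\hat u(x)-w|$ over a grid in $Q$ of mesh $1/n$, and set $\hat\chi(w)=\hat F(\hat x)$. Lemma A.1 gives $|u(\hat x)-w|=O_{\mathbb P}(n^{-\gamma_*})$ uniformly for $w\in u(Q)$. The Lipschitz constant of $\chi$ on $u(Q)$ is $O_{\mathbb P}(1)$, so Theorem 3.1(i) gives the upper bound.

For the lower bound, fix a nonzero interior point $x$ of $Q$. Almost surely $\nabla F(x)\ne0$, so $\hat u(x)\in u(Q)$ with probability tending to one, uniformly over $\mathcal G_0$. Any estimator $\tilde\chi$ then yields the estimator $\tilde\chi(\hat u(x))$ of $F^\star(x)$, with additional error $O_{\mathbb P}(n^{-\gamma_*})$. Apply Theorem 3.2 with $1/2<\gamma_1<\gamma_0$. ∎

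## Appendix C. Proofs of the lemmas in Appendix A

### C.1. Proof of Lemma A.1

Partition $Q$ into congruent blocks of side $H$, and each block into congruent cells of side $h$, where

$$3C_hn^{-\kappa}\le h\le Cn^{-\kappa},\qquad H^{D+p}\asymp h^{p/2}.$$

Every cell contains an observation location in its interior. Keep one observation per cell, and fit a polynomial of total degree less than $D$ on each block by least squares.

Rescale each block to the unit cube. Since $H/h\to\infty$, the normalized Gram matrices of the monomials converge uniformly to a positive definite matrix. The fitted coefficients differ from the Taylor coefficients of $u$ by a bias $O(H^D\|u\|_{C^D(Q)})$ and a noise term. Given $F$, the noise term has second moment $O\{(h/H)^p\sup_Qv(F)\}$.

Summing these moments over the $O(H^{-p})$ blocks shows that the largest noise term is $O_{\mathbb P}(h^{p/2}H^{-p})=O_{\mathbb P}(H^D)$. Also, $\|u\|_{C^D(Q)}=O_{\mathbb P}(1)$ by Assumption 1. Undoing the rescaling gives errors $O_{\mathbb P}(H^{D-1})=O_{\mathbb P}(n^{-\gamma_*})$ in value and gradient. ∎

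### C.2. Proof of Lemma A.2

**Part (a).** The vector $\nabla F(0)$ is standard normal. Put $s=4p+1$. Since $\mathbb E|F(z)|^2=e^{2|y|^2}$, the integral

$$I=\int_{\mathbb C^p}|F(z)|^se^{-s|y|^2}(1+|z|)^{-2p-1}\,dx\,dy$$

has finite expectation. On the ball of radius $(1+|z|)^{-1}$ about $z$, the weight in this integral changes by a bounded factor. The submean inequality on that ball gives $|F(z)|^se^{-s|y|^2}\le CI(1+|z|)^{4p+1}$, which proves (a). Cauchy's inequality on the same balls gives

$$|\partial^\alpha F(z)|\le C_\alpha A(1+|z|)^{1+|\alpha|}e^{|y|^2}. \tag{C.1}$$

**Part (b).** Put $X(z)=e^{-|y|^2}\nabla F(z)$ and $\eta=e^{-r}$. We must show that $|X|\ge\eta$ on $\partial B_r$. Differentiating (2.3) shows that the real and imaginary parts of $X(z)$ are independent, with covariance matrices

$$\tfrac12\big\{I_p+4yy^\top\pm e^{-2|y|^2}I_p\big\}.$$

On $\partial B_r$, these are at least $I_p/2$ and $c(|y|/r)^2I_p$, respectively. Hence

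$$\mathbb P\{|X(z)|\le2\eta\}\le C\eta^p\min\{1,(\eta r/|y|)^p\}\le C\eta^{2p-1/2}(r/|y|)^{p-1/2}.$$

The function $|y|^{-(p-1/2)}$ is integrable on the unit sphere. The normalized area $S_r$ of $\{z\in\partial B_r:|X(z)|\le2\eta\}$ therefore satisfies $\mathbb ES_r\le C\eta^{2p-1/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $S_r\le\eta^{2p-3/4}$ for all large integers $r$.

By (C.1), $X$ is $r^4$-Lipschitz on $B_r$ for large $r$. A point of $\partial B_r$ with $|X|<\eta$ would force $S_r\ge c(\eta/r^5)^{2p-1}$. For large $r$, this contradicts the preceding bound.

**Part (c).** Let $H_j$ be the monic Hermite polynomial for $N(0,1)$. For real $x,x'$, we have $\mathbb EH_j(F(x))H_j(F(x'))=j!\,e^{-j|x-x'|^2/2}$. Thus

$$\begin{aligned}\mathbb E\,a_k(H_j(F))^2&=j!\,k!\,[s^kt^k]\,e^{jst-(j-1)(s^2+t^2)/2}\\&=j!\sum_{2i\le k}\frac{k!}{i!\,i!\,(k-2i)!}\Big(\frac{j-1}2\Big)^{2i}j^{k-2i}\\&=\frac{j!}{2\pi}\int_{-\pi}^{\pi}\{j+(j-1)\cos\theta\}^k\,d\theta\ \ge\ c_jk^{-1/2}(2j-1)^k.\end{aligned}$$

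The last step restricts the positive integrand to $|\theta|\le k^{-1/2}$.

A nonzero polynomial $P$ of degree at most $j$ in independent normal variables satisfies $\mathbb P\{|P|\le\epsilon(\mathbb EP^2)^{1/2}\}\le Cj\epsilon^{1/j}$ (Carbery and Wright, 2001, Theorem 8). Apply this to $a_k(H_j(F))$ with $\epsilon=e^{-\sqrt k}$. The Borel–Cantelli lemma and (A.2) give, almost surely,

$$|a_k(H_j(F))|=(2j-1)^{k/2}e^{o(k)}.$$

Finally, $F_c^j-H_j(F)$ is a polynomial in $F$ of degree at most $j-1$. By (A.2), its contribution to $a_k$ is $O\{k^j(2j-3)^{k/2}\}$, which is negligible. ∎

### C.3. Proof of Lemma A.3

We use the spectrum of the tangential Cauchy–Riemann operator on the unit sphere (Folland, 1972). If $f$ is smooth near the sphere and has spherical harmonic components $f_{j,k}$ of bidegree $(j,k)$, then

$$\|z\wedge\bar\partial f\|_{L^2}^2=\sum_{j,k\ge0}k(j+p-1)\|f_{j,k}\|_{L^2}^2.$$

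The components with $k=0$ span the Hardy space $H^2$. Let $\mathcal S$ be the orthogonal projection onto it. Since $p\ge2$, rescaling to $\partial B_r$ with normalized surface measure gives

$$\|f-\mathcal Sf\|_{L^2}\le r\|\bar\partial f\|_{L^2}. \tag{C.2}$$

The reproducing kernel of $H^2$ is $(1-z\cdot\bar z'/r^2)^{-p}$, so

$$\|f\|_{r-1}\le r^{p/2}\|f\|_{L^2}\quad\text{for }f\in H^2. \tag{C.3}$$

By scaling $V$, assume that $a=1$. Near $\partial B_r$, put $f=U\cdot\bar V/|V|^2$ and $E=U-fV$. Lagrange's identity and direct differentiation give

$$|E|=\frac{|U\wedge V|}{|V|},\qquad \frac{\partial f}{\partial\bar z_k}=\frac{E\cdot\overline{\partial_kV}}{|V|^2}.$$

Since $|\partial_kV|\le K$ on $B_r$, we have $|\bar\partial f|\le C_pK\|U\wedge V\|_r$ on the sphere.

Take $h=\mathcal Sf$. Then $\|h\|_{L^2}\le\|U\|_r$, and (C.2) gives

$$\|U-hV\|_{L^2}\le\|E\|_{L^2}+K\|f-h\|_{L^2}\le C_prK^2\|U\wedge V\|_r.$$

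Both $h$ and the coordinates of $U-hV$ belong to $H^2$. Applying (C.3) completes the proof. ∎

### C.4. Proof of Lemma A.4

**Step 1: from the cube to a complex ball.** Let $W=\nabla G\wedge\nabla F$, and let $P$ be its Taylor polynomial of total degree $m$. The growth bounds give $\|W\|_{\sqrt m}\le e^{3m}$ for large $m$. Therefore

$$|W(z)-P(z)|\le e^{3m}(|z|/\sqrt m)^m\quad\text{for }|z|\le\sqrt m/2.$$

In particular, $\sup_{Q_0}|P|\le C^mm^{-m/2}$.

By Bernstein's inequality, the maximum on the unit disc of a univariate polynomial of degree at most $m$ is at most $C^m$ times its maximum on a fixed interval. Applying this in each variable gives $\|P\|_1\le C^mm^{-m/2}$, with a larger $C$. Moreover, $\|P\|_r\le r^m\|P\|_1$ for $r\ge1$. Hence there is $C_1\ge1$, depending only on $p$ and $Q_0$, such that for each fixed $\theta\in(0,1/2]$ and all large $m$,

$$\|W\|_{\theta\sqrt m}\le\epsilon:=(C_1\theta)^m.$$

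Choose $\theta$ so that $8C_1\theta^\delta\le e^{-1}$. Put $r=\lfloor\theta\sqrt m\rfloor$ and $T=e^{r^2/2}$. For large $m$, we have $e^{\theta^2m/8}\le T\le e^{m/8}$. We can thus choose $J\ge3$, independent of $m$ and $G$, with $T^{(3-J)/4}\le\epsilon$.

Below, $X\lesssim Y$ means $X\le e^{Cr}Y$, where $C$ may depend on $F$, $\theta$, and $J$, but not on $m$ or $G$. This notation absorbs powers of $m$.

**Step 2: repeated division.** Let $r_j=r-2j-1$ and $h_0=G$. We construct $h_1,\dots,h_J$, with $h_j$ holomorphic near $B_{r_j+1}$, such that

$$\|\mathcal E^{1-j}h_j\|_{r_j+1}\lesssim T^{1-j},\qquad \|\mathcal E^{2-j}\,\nabla h_j\wedge\nabla F\|_{r_j}\lesssim\epsilon T^{2-j}. \tag{C.4}$$

For $j=0$, these bounds follow from admissibility and Step 1.

Suppose that they hold for $j$. Apply Lemma A.3 at radius $r_j$ to

$$U=\mathcal E^{1-j}\nabla h_j=\nabla(\mathcal E^{1-j}h_j)-(1-j)z\,\mathcal E^{1-j}h_j,\qquad V=\mathcal E\nabla F.$$

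Cauchy's inequality gives $\|U\|_{r_j}\lesssim T^{1-j}$. By Lemma A.2(b) and (C.1), we may take $a\gtrsim T$ and $K\lesssim1$. With $h$ from that lemma, define

$$h_{j+1}=\mathcal E^jh,\qquad e_j=\nabla h_j-h_{j+1}\nabla F.$$

Then $\|h\|_{r_j-1}\lesssim T^{-j}$, which is the first bound in (C.4) for $j+1$. Since $\mathcal E^{1-j}e_j=U-hV$, we also obtain

$$\|\mathcal E^{1-j}e_j\|_{r_j-1}\lesssim\epsilon T^{1-j}. \tag{C.5}$$

Equality of mixed partial derivatives gives $\nabla\wedge e_j=-\nabla h_{j+1}\wedge\nabla F$. The product rule and Cauchy's inequality, applied to (C.5), now give the second bound in (C.4) for $j+1$.

**Step 3: Taylor's formula.** Define

$$\psi(w)=\sum_{j<J}h_j(0)\frac{\{w-F(0)\}^j}{j!}.$$

Fix $z\in B_{r/2}$. For $s\in[0,1]$, put $d(s)=F(z)-F(sz)$ and $S(s)=\sum_{j<J}h_j(sz)d(s)^j/j!$. Then $S(1)=G(z)$ and $S(0)=\psi(F(z))$. The derivative telescopes:

$$S'(s)=\sum_{j<J}z\cdot e_j(sz)\frac{d(s)^j}{j!}+h_J(sz)\,z\cdot\nabla F(sz)\frac{d(s)^{J-1}}{(J-1)!}.$$

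On $B_{r/2}$, we have $|\mathcal E^{\pm1}|\le T^{1/4}$ and $|F|+|\nabla F|\lesssim T^{1/2}$. By (C.5), the $j$th summand is

$$\lesssim\epsilon\,T^{1-j+|1-j|/4+j/2}\le\epsilon T^{5/4}.$$

By (C.4), the last term is $\lesssim T^{3(1-J)/4+J/2}=T^{(3-J)/4}\le\epsilon$. Hence $R=G-\psi(F)$ satisfies $\|\mathcal ER\|_{r/2}\lesssim\epsilon T^{3/2}$. Since $e^{3/16}<2$, this gives $\|\mathcal ER\|_{r/2}\le(2C_1\theta)^m$ for large $m$.

Finally, for $k\le(1-\delta)m$, we use (A.1), $k!\le m^k$, and $r\ge\theta\sqrt m/2$ to obtain

$$N_k(R)\le(4/\theta)^k(2C_1\theta)^m\le(8C_1\theta^\delta)^m\le e^{-m}.\qquad∎$$

### C.5. Proof of Lemma A.5

All bounds in this proof are uniform over $m$-admissible $G$. By Lemma A.4,

$$G-F=\sum_{j<J}c_jF_c^j+R,\qquad N_k(R)\le e^{-m}\quad\text{for }k\le(1-\delta)m.$$

Comparing values and gradients at zero, and using $\nabla F(0)\ne0$, gives $|c_0|+|c_1|\le Ce^{-m}$. By (A.2),

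$$N_k(G-F)\le Cm^2(k+1)\quad\text{for every }k. \tag{C.6}$$

It follows that

$$\Big|\sum_{2\le j<J}c_ja_k(F_c^j)\Big|\le Cm^3\quad\text{for }k\le(1-\delta)m. \tag{C.7}$$

**Excluding cancellation.** For each $j\ge2$ with $c_j\ne0$, consider the line

$$k\longmapsto\log|c_j|+\tfrac k2\log(2j-1).$$

These lines have distinct slopes from a fixed finite set, and they have fewer than $J^2$ crossing points. For large $m$, some integer $k_*\in[(1-2\delta)m,(1-\delta)m]$ is at distance at least $\delta m/(4J^2)$ from every crossing point. At $k_*$, the highest line exceeds all the others by at least $cm$.

By Lemma A.2(c), the corresponding term in (C.7) dominates the rest by a factor $e^{cm-o(m)}$. Consequently,

$$|c_j|\le e^{o(m)}(2j-1)^{-k_*/2}\quad\text{for all }2\le j<J.$$

**Summing the series.** For $k\le k_*$, these bounds and (A.2) give

$$N_k(G-F)\le e^{o(m)}\Big\{e^{-m}+\sum_{2\le j<J}(2j-1)^{(k-k_*)/2}\Big\}\le e^{o(m)}3^{(k-k_*)/2}.$$

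For $k>k_*$, the same final bound follows from (C.6), because $k+1\le(k_*+1)3^{(k-k_*)/2}$. Therefore

$$|\mathcal E(z)\{G(z)-F(z)\}|\le e^{o(m)}3^{-k_*/2}\sum_{k\ge0}\Big(\frac{\sqrt3}2\Big)^k\frac{(2|z|)^k}{\sqrt{k!}}\le2e^{o(m)}3^{-k_*/2}e^{2|z|^2},$$

by the Cauchy–Schwarz inequality. The lemma follows from $|\mathcal E(z)|^{-1}\le e^{|z|^2/2}$ and $k_*\ge(1-2\delta)m$. ∎
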